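# Benign Overfitting at the Minimax Rate in Multi-Task Learning using Row-Wise Gates

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a model can fit noisy labels exactly and still predict optimally is a basic question in learning theory. For the standard sparsity-inducing norms, the known answers are pessimistic: basis pursuit converges only logarithmically, and the bounds for the group norm do not vanish. We show that minimum group-norm interpolation can attain the minimax rate in multi-task regression. Our approach splits each row of an interpolant into a scalar gate and a direction, and compares it with an explicit reference matrix through a Lyapunov function. We prove that, for sub-Gaussian designs and at least polylogarithmically many tasks, interpolation acts as block soft thresholding at the noise level. For Gaussian data with $M$ samples per task, $N$ features and $\bar L$ effective tasks, fitting the noise costs
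$$\frac{1+o(1)}{\sqrt{\bar L\,\log\big(N/(M\sqrt{\bar L})\big)}}$$
times the noise variance. When this cost is negligible next to $K/M$, where $K$ is the sparsity, the risk is within a factor $2+o(1)$ of the minimax risk over signals spread across the tasks.

## 1. Introduction

Overparameterized models are often trained to zero error on noisy data. The standard model of this practice is minimum-norm interpolation, in which the norm represents the inductive bias. With isotropic features and $N\gg M$, the Euclidean norm loses almost all of the signal. The $\ell_1$ norm recovers sparse signals exactly from clean labels, but under noise its risk is of order $\sigma^2/\log(N/M)$ (Wang et al., 2022).

Donhauser et al. (2022) obtained polynomial rates by weakening the bias to an $\ell_p$ norm with $p>1$, which gives up exact recovery. They proposed a general trade-off, in which the strong bias that is best without noise obstructs harmless interpolation with noise. This leaves the following question.

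> Can a standard sparsity-inducing norm, strong enough for exact noiseless recovery, interpolate noisy labels at the minimax rate?

We answer it affirmatively for the $\ell_{2,1}$ norm in multi-task regression. For group norms, the best interpolation bound we know is of the order of the noise variance itself (Chinot et al., 2022), so it does not give consistency.

Our starting point is the work of Jayalal and Kalyani (2025) on gradient flow for joint sparse recovery. They write each row as a nonnegative gate times a vector, tie the two factors together by balancedness, and compare the result with an idealized reference through a Lyapunov function. We apply this row-wise split to the set of interpolants instead of a training trajectory. Our comparison with a reference resembles theirs, and we use none of their theorems. The benefit of the split is a reduction in dimension. The Lyapunov function controls the directions, so uniform bounds are needed over $N$ gates instead of $NL$ coefficients.

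The paper makes three contributions: (1) we approximate every minimum-norm interpolant, and every near-minimizer, by an explicit thresholding rule, for sub-Gaussian designs and signals of any magnitude; (2) we find the cost of interpolating Gaussian noise, including its leading constant; and (3) we identify the sparsity levels at which interpolation is minimax optimal. With independent designs and enough tasks these include $K=1$, where the rate is $1/M$.

## 2. Related Works

**Minimum-Norm Interpolation:** Bartlett et al. (2020) characterized benign overfitting for the Euclidean norm. Lower bounds for sparse interpolants are due to Muthukumar et al. (2020) and Chatterji and Long (2022). Koehler et al. (2021) and Chinot et al. (2022) treat general norms under Gaussian designs, and the latter allow adversarial noise. The closest sharp result is that of Wang et al. (2022), for one task. Good rates can also be engineered, by correcting a sparse fit with a Euclidean interpolant (Muthukumar et al., 2020) or by mixing the two biases in one model (Zhou and Ge, 2023). Kur et al. (2026) study the regularizers of diagonal networks in connection with grokking. We leave the usual group norm unchanged.

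**Multi-Task Learning with Shared Support:** A suitably tuned group Lasso has risk of order $\sigma^2K/M$ per task once $L\gtrsim\log N$ (Lounici et al., 2011). Noiseless recovery follows from block restricted isometry (Eldar and Mishali, 2009). For a shared design, our measure of signal diversity is the sparsity-overlap function of Obozinski et al. (2011).

**Analysis Techniques:** The sharp bounds of Wang et al. (2022) rest on the Gaussian min-max theorem. That theorem does not apply directly here, because the multi-task measurement operator is block diagonal and need not be Gaussian. Several ingredients of our proof have earlier sources.

- Gates appear in the variational form of the group norm (Argyriou et al., 2008) and in the networks of Li et al. (2023).
- Our Lyapunov function is a Bregman-type distance attached to a dual certificate (Burger and Osher, 2004).
- The thresholding form of the reference is familiar from message passing (Bayati and Montanari, 2012).
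- The decoupling in Appendix A follows the method of Adamczak et al. (2011), whose results Fengler and Jung (2019) applied to Khatri–Rao matrices.

## 3. Preliminaries

**Notations:** The rows of $X\in\mathbb R^{N\times L}$ are $x_1,\dots,x_N$, and $\|X\|_{2,1}=\sum_j\|x_j\|$. The matrix $X_T$ keeps the rows in $T$ and sets the others to zero. An unmarked norm is Euclidean for vectors and is the operator norm otherwise. We put $\ell=\log(NL)$. The constants $c,C$ depend only on the sub-Gaussian norm of the design. Both $a\prec b$ and $a=\tilde O(b)$ mean $|a|\le C\ell^Cb$. An event holds *with high probability* (w.h.p.) if it fails with probability at most $Ce^{-2\ell}$.

**Definition 3.1 (Designs).** Task $l\in[L]$ has a design $A^l\in\mathbb R^{M\times N}$ with columns $a_j^l$. Its entries are i.i.d. and sub-Gaussian, with mean zero and variance one. The designs are either *shared*, meaning $A^1=\dots=A^L$, or *independent* and identically distributed. For $x\in\mathbb R^L$, let $\mathcal A_jx$ be the $M\times L$ matrix whose $l$-th column is $x_la_j^l$. Set $\mathcal AX=\sum_j\mathcal A_jx_j$.

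For a matrix $V$ with $L$ columns, $\|V\|_\circ$ is its operator norm in the shared case and its largest column norm in the independent case.

**Definition 3.2 (Model and risk).** We observe $Y=\mathcal AX^\star+W$. The signal $X^\star$ is fixed and is supported on a set $S$ of $K\ge1$ rows. The noise $W\neq0$ is fixed, or is independent of the designs and conditioned upon. The risk is
$$\mathcal R(X)=\frac{M\|X-X^\star\|_F^2}{\|W\|_F^2}.$$
This is the excess test error per task divided by the empirical noise variance. By homogeneity, **we normalize $\|W\|_F=1$.**

**Definition 3.3 (Small parameters).** Let $\bar X$ be $X^\star$ with each nonzero row scaled to unit length. Define
$$\omega=\|W\|_\circ,\qquad \epsilon=\omega+\frac KM+\frac MN,\qquad \nu=\frac{\|\bar X\|_\circ}{\sqrt M},\qquad \zeta=\sqrt\epsilon\,(\epsilon+\nu).$$

Throughout we assume
$$N\ge C_0,\qquad \epsilon\le \ell^{-C_0},\tag{1}$$
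where $C_0$ is a large constant, chosen after those hidden in $\prec$. We will often use
$$1/M\le\epsilon,\qquad \nu\le\sqrt\epsilon,\qquad \epsilon^{3/2}\le\zeta\le2\epsilon,\qquad(\epsilon+\nu)^2\le2\zeta .$$

## 4. MN-MTL

Minimum-norm multi-task learning (MN-MTL) returns any solution of
$$\min_X\ \|X\|_{2,1}\quad\text{subject to}\quad\mathcal AX=Y.\tag{2}$$
It has no tuning parameter. Equivalently, it minimizes the weight norm $\frac12(\|g\|^2+\|V\|_F^2)$ over interpolating gated networks $X=\operatorname{diag}(g)V$. A *$\delta$-minimizer* is an interpolant whose norm exceeds the minimum in (2) by at most $\delta$.

We compare (2) with a reference matrix, which is used only in the analysis. Let $b_j=\mathcal A_j^*W$, and let $\tau$ be the unique real number satisfying
$$(N-K)\,\mathbb E(\|b_1\|-\tau)_+=M.\tag{3}$$
Lemma B.1 shows that $\tau$ is close to $1$. Let $z_j$ be the projection of $Mx_j^\star+b_j$ onto the ball of radius $\tau$, and put
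$$\tilde x_j=x_j^\star+\frac{b_j-z_j}{M},\qquad d(X)=\sqrt M\,\|X-\tilde X\|_F.\tag{4}$$
Thus $\tilde x_j$ is the block soft thresholding of $x_j^\star+b_j/M$ at level $\tau/M$. In particular, $z_j/\tau$ is a subgradient of the Euclidean norm at $\tilde x_j$.

Outside $S$, the reference has the gated form
$$\tilde x_j=\gamma_jb_j,\qquad \gamma_j=\frac1M\Big(1-\frac{\tau}{\|b_j\|}\Big)_+ .$$
We set $\gamma_j=0$ on $S$.

The residual of the reference gives a dual certificate:
$$D=Y-\mathcal A\tilde X,\qquad\Lambda=W+D,\qquad c_j=\mathcal A_j^*\Lambda,\qquad t=\max_{j\notin S}\|c_j\|.$$
Our Lyapunov function is
$$\mathcal E(X)=\sum_{j\notin S}\big(t\|x_j\|-\langle c_j,x_j\rangle\big).$$
It is nonnegative and convex.

Finally, for $\alpha\in\mathbb R^N$ define the operators
$$\mathcal G(\alpha)=\sum_j\alpha_j\mathcal A_j\mathcal A_j^*,\qquad\mathcal F(\alpha)=\sum_j\alpha_j(\mathcal A_j\mathcal A_j^*-I).$$
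We abbreviate $\mathcal G(\gamma)$ to $\mathcal G_\gamma$. We write $\mathcal P_T$ for the orthogonal projection onto the range of $X\mapsto\mathcal AX_T$.

## 5. Theoretical Analysis

The first lemma expresses each term of $\mathcal E$ through a gate $h$ and a direction $v$.

**Lemma 5.1 (Balancedness).** For $h\ge0$ and $v,c\in\mathbb R^L$,
$$t\|hv\|-\langle c,hv\rangle\le\frac h2\big(\|v-c\|^2+t^2-\|c\|^2\big),$$
with equality for the balanced factorization $\|v\|=t$.

*Proof.* The right side minus the left side equals $\frac h2(\|v\|-t)^2$. ∎

Hence any factorization bounds $\mathcal E$ from above. The balanced one shows that a small $\mathcal E$ forces the directions to follow the $c_j$. The gates remain free, and the next lemma controls them uniformly.

**Lemma 5.2 (Uniform bounds over gates).** W.h.p., the following hold for all $h\in\mathbb R_+^N$, all $\alpha\in\mathbb R^N$, all matrices $X,V$, and all sets $T$ with $|T|\le M/\ell^3$.

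(a) $\|\mathcal G(h)\|\le C(\ell\|h\|_1+M\|h\|_\infty)$, and $\|\mathcal AX_T\|_F\ge\frac12\sqrt M\|X_T\|_F$.

(b) $\frac12\sqrt M\|\alpha\|-\tilde O(\omega\|\alpha\|_1)\le\|\mathcal F(\alpha)W\|_F\le2\sqrt M\|\alpha\|+\tilde O(\omega\|\alpha\|_1)$.

(c) If $\alpha$ vanishes on $T$, then
$$\|\mathcal P_T\mathcal F(\alpha)W\|_F\le C\sqrt{M/\ell}\,\|\alpha\|+\tilde O\big(\omega\|\alpha\|_1+\omega M\|\alpha\|_\infty\big).$$

(d) If $\alpha$ vanishes on $S$, then
$$\|\mathcal F(\alpha)V\|_F\prec\|\alpha\|_1\|V\|_\circ+\sqrt M\|\alpha\|\Big(\|V\|_F+\max_{j\notin S}\|\mathcal A_j^*V\|\Big).$$

*Proof sketch (details in Appendix A).* We take union bounds over sign vectors, and then integrate over the level sets of $\alpha$. ∎

We next show that the certificate has almost the same norm on every row whose reference gate is open.

**Lemma 5.3 (Row norms of the certificate).** W.h.p., the following hold.

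(a) $\|D\|_F+\|(\mathcal G_\gamma-I)W\|_F\prec\sqrt\epsilon$, and $\|D\|_\circ+\|(\mathcal G_\gamma-I)D\|_F\prec\epsilon+\nu$.

(b) $|t-\tau|+\max_j\|c_j-z_j\|+\max_{j\notin S}\|c_j-b_j\|\prec\sqrt\epsilon$.

(c) $t^2-\|c_j\|^2\prec\epsilon$ for every $j\notin S$, and $t^2-\|c_j\|^2\prec\zeta$ whenever $\gamma_j>0$.

*Proof sketch (details in Appendix B).* The contribution of feature $j$ to $D$ turns $b_j$ into its projection $z_j$. The other features shift $\|c_j\|^2$ by an amount that hardly depends on $j\notin S$. ∎

The reference does not interpolate, but it can be repaired at little cost.

**Lemma 5.4 (A competing interpolant).** W.h.p., there is an $X'$ with
$$\mathcal AX'=Y,\qquad X'_S=\tilde X_S,\qquad\|X'_{S^c}\|_{2,1}\le2,\qquad d(X')<1,\qquad\mathcal E(X')\prec\zeta.$$

*Proof sketch (details in Appendix C.1).* We open every gate outside $S$ slightly, and use these gates to fit the remaining residual. ∎

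**Lemma 5.5 (Distance bound in terms of the Lyapunov function).** W.h.p., every interpolant with $\|X_{S^c}\|_{2,1}\le3$ satisfies
$$d(X)^2\prec\mathcal E(X)+(\epsilon+\nu)^2 .$$

*Proof sketch (details in Appendix C.2).* Few rows have large gates, and restricted isometry handles them. On the other rows, Lemma 5.1 controls the directions and Lemma 5.2 then determines the gates. ∎

To state the main result, define the cost of estimating the signal and the cost of fitting the noise:
$$\mathsf B=\frac2M\sum_{j\in S}\Big(1-\frac1{\sqrt{1+M^2\|x_j^\star\|^2}}\Big)\le\frac{2K}M,\qquad\mathsf V=\frac{\mathbb E(\|b_1\|-\tau)_+^2}{\mathbb E(\|b_1\|-\tau)_+}.$$

**Theorem 5.6.** Assume (1), with shared or independent designs. With probability at least $1-1/N$, for every $\delta\in[0,\epsilon]$, every $\delta$-minimizer $X$ satisfies
$$d(X)^2\prec\zeta+\delta,\qquad\Big|\sqrt{\mathcal R(X)}-\sqrt{\mathsf B+\mathsf V}\Big|\prec\sqrt{\zeta+\delta}.$$
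In particular, $\mathcal R(X)\prec\omega+K/M+M/N$, with no further condition on the signal.

*Proof sketch (details in Appendix C.3).* Comparing $X$ with $X'$ bounds $\mathcal E(X)$, and Lemma 5.5 turns this into a distance bound. ∎

The theorem says that the interpolation constraint selects a threshold by itself. That threshold is the typical correlation between an irrelevant feature and the noise, which is the scale at which one would tune a group Lasso.

For the two corollaries, let the designs be standard Gaussian, and let $W$ have i.i.d. $\mathcal N(0,\sigma^2)$ entries before normalization. Put $\bar L=L$ for independent designs and $\bar L=ML/(M+L)$ for a shared design. For a sufficiently large constant $C_1$, consider sequences of problems with $N\to\infty$ and
$$\bar L\ge\ell^{3C_1},\qquad K\le M\ell^{-C_1},\qquad\frac N{M\sqrt{\bar L}}\to\infty.\tag{5}$$
Let $\mathcal X$ be the class of signals with at most $K$ nonzero rows that satisfy
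$$\|\bar X\|_\circ^2\le\big(K+M/\sqrt{\bar L}\big)\,\ell^{-C_1}.\tag{6}$$
Condition (6) improves on the trivial bound $\|\bar X\|_\circ^2\le K$ by at most a polylogarithmic factor, and it places no restriction on the row norms. It holds for every signal when $K\le M\bar L^{-1/2}\ell^{-C_1}$. For any $K$, it holds with probability tending to one when the row directions are independent and uniformly distributed.

**Corollary 5.7 (Exact cost of interpolation).** Assume (5). Uniformly over $X^\star\in\mathcal X$ and $\sigma>0$, with probability tending to one, every solution $\hat X$ of (2) satisfies
$$\mathcal R(\hat X)=\mathsf B+\mathsf V^*+o\Big(\frac KM+\mathsf V^*\Big),\qquad\mathsf V^*=\frac1{\sqrt{\bar L\,\log\big(N/(M\sqrt{\bar L})\big)}}.$$

*Proof sketch (details in Appendix C.4).* We evaluate (3) and $\mathsf V$ using moderate deviations for weighted chi-square sums. ∎

**Corollary 5.8 (Minimax optimality).** Assume (5) and $\mathsf V^*=o(K/M)$. Uniformly over $\mathcal X$, with probability tending to one,
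$$\mathcal R(\hat X)\le(2+o(1))\,K/M .$$
Conversely, take any estimator, even one that knows $S$ and $\sigma$. There are signals in $\mathcal X$ on which its risk is at least $(1-o(1))K/M$ with probability tending to one.

*Proof sketch (details in Appendix C.5).* The upper bound uses $\mathsf B\le2K/M$. The lower bound uses a Gaussian prior. ∎

The lower bound needs only (5), and the tuned group Lasso attains the order $K/M$. Under (5), MN-MTL is therefore rate optimal over $\mathcal X$ **if and only if** $\mathsf V^*=O(K/M)$.

## 6. Comparison with Other Estimators

We report no experiments, and compare rates instead. In the table, the risk is measured in units of the noise variance, and each entry holds under the assumptions of its source.

| Estimator | Interpolates | Risk |
|---|---|---|
| Basis pursuit on each task (Wang et al., 2022) | yes | $\asymp1/\log(N/M)$ |
| Minimum group norm, one task (Chinot et al., 2022) | yes | $O(1)$ |
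| Tuned group Lasso (Lounici et al., 2011) | no | $O(K/M)$ |
| MN-MTL (Corollary 5.7) | yes | $\le(1+o(1))(2K/M+\mathsf V^*)$ |

Two examples illustrate the last row, for signals in $\mathcal X$.

- With a shared design, $L=M$, $N=M^2$ and $K=\lfloor M^{3/4}\rfloor$, the risk is at most $(2+o(1))M^{-1/4}$.
- With independent designs, $L=N=M^3$ and $K=1$, the risk is at most $(2+o(1))/M$.

These rates are consistent with the single-task lower bounds. Basis pursuit fits the noise with at most $M$ features. Our reference gates sum to about one and are each $\tilde O(\epsilon/M)$, so they spread the noise over many more than $M$ features.

## 7. Conclusion

A strong inductive bias does not by itself prevent optimal interpolation. With enough tasks, the group norm recovers clean signals exactly and fits noisy labels at the minimax rate, without tuning. Our analysis assumes independent features and at least polylogarithmically many tasks, and we have not optimized the logarithmic exponents. For signals that violate (6), the upper bound carries an extra polylogarithmic factor. The results concern minimizers and near-minimizers of (2), and make no claim about the limit of unregularized gradient descent.

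## Appendix A. Uniform Bounds over Gates

### A.1 Standard tools

We use three published results.

**(T1)** Let $a$ have independent, centered, unit-variance sub-Gaussian entries, and let $B$ be a fixed matrix. Then
$$\big\|\,\|Ba\|-\|B\|_F\big\|_{\psi_2}\le C\|B\|,\qquad \|a^\top Ba-\operatorname{tr}B\|_{\psi_1}\le C\|B\|_F,$$
the latter for square $B$ (Rudelson and Vershynin, 2013, Theorems 2.1 and 1.1).

**(T2)** Let $Z$ be an $m\times k$ matrix with such entries, and suppose $k+x\le m$. With probability at least $1-2e^{-x}$,
$$\|Z^\top Z/m-I\|\le C\sqrt{(k+x)/m}$$
(Vershynin, 2018, Theorem 4.6.1).

**(T3)** The $M\times M$ matrices of rank at most $r$ and Frobenius norm one have a $\frac18$-net of size $e^{CMr}$ (Candès and Plan, 2011, Lemma 3.1).

To treat both designs together, we introduce a stacked notation. In the shared case, let $\mathbf a_j=a_j^1$ and $\widehat V=V$. In the independent case, let $\mathbf a_j$ be the concatenation of $a_j^1,\dots,a_j^L$, and let $\widehat V\in\mathbb R^{ML\times L}$ be block diagonal with the columns of $V$ as its blocks. In both cases,
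$$\mathcal A_j^*V=\widehat V^\top\mathbf a_j,\qquad\|\widehat V\|=\|V\|_\circ,\qquad\langle\widehat U,\widehat V\rangle=\langle U,V\rangle .$$
So for fixed $U$ and $V$, (T1) gives
$$\big\|\,\|\mathcal A_j^*U\|-\|U\|_F\big\|_{\psi_2}\le C\|U\|_\circ,\qquad
\big\|\langle\mathcal A_j^*U,\mathcal A_j^*V\rangle-\langle U,V\rangle\big\|_{\psi_1}\le C\|U\|_\circ\|V\|_F.\tag{7}$$
By (7) and (T2), w.h.p. for all $j$,
$$\big|\|b_j\|-1\big|\le C\omega\sqrt\ell,\qquad\|\mathcal A_j^*\mathcal A_j-MI\|\le C\sqrt{M\ell}.\tag{8}$$

The operator $\mathcal F(\alpha)$ acts by multiplying $\widehat V$ by a block diagonal matrix $F_\alpha$, which has one $M\times M$ block for each distinct design.

A *sign vector* is an element $u\in\{0,\pm1\}^N$, and $|u|$ is the size of its support. Let $B$ be block diagonal and independent of the features in that support. Then $\langle F_u,B\rangle=\sum_ju_j(\mathbf a_j^\top B\mathbf a_j-\operatorname{tr}B)$. By (T1) and Bernstein's inequality,
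$$\mathbb P\big(|\langle F_u,B\rangle|>C\|B\|_F(|u|+x)\big)\le2e^{-x}.\tag{9}$$

Every $\alpha$ equals $\int_0^{\|\alpha\|_\infty}u^y\,dy$, where $u^y_j=\operatorname{sgn}(\alpha_j)\mathbf 1\{|\alpha_j|>y\}$. If $\alpha^\downarrow$ is the decreasing rearrangement of the absolute values, then
$$\int|u^y|\,dy=\|\alpha\|_1,\qquad\int\sqrt{|u^y|}\,dy=\sum_j\alpha_j^\downarrow\big(\sqrt j-\sqrt{j-1}\big)\le\sqrt{2\ell}\,\|\alpha\|.\tag{10}$$

### A.2 Proof of Lemma 5.2(a) and (d)

Fix a sign vector with $|u|=k\ge1$, and put $r=\lceil k/M\rceil$. Let $\|F_u\|_{(r)}$ be the Euclidean norm of the $r$ largest singular values of $F_u$. It is the maximum of $\langle F_u,B\rangle$ over block diagonal $B$ of rank at most $r$ with $\|B\|_F=1$.

This set of matrices has a $\frac14$-net of size $e^{CMr}$. To see this, note that there are at most $(L+1)^r\le e^{CMr}$ ways to allocate ranks to the blocks. For each allocation, combine the nets (T3) with a $\frac18$-net for the vector of block norms.

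The difference of two matrices in the set splits into two block diagonal matrices of rank at most $r$, neither larger in Frobenius norm than the difference. So the maximum over the set is at most twice the maximum over the net.

There are at most $(2N)^k$ choices of $u$. By (9) and a union bound, w.h.p. for every nonzero sign vector,
$$\|F_u\|\le\|F_u\|_{(r)}\le C(k\ell+M).\tag{11}$$
For $u\in\{0,1\}^N$ this gives $\|\mathcal G(u)\|\le C(k\ell+M)$. Integrating over level sets proves the first half of (a). The second half follows from (T2) with $x=CM/\ell^2$ and a union bound over sets $T$ and tasks.

For (d), let $u$ have support $J\subseteq S^c$.

If $k\ge M$, split $F_u$ into its best rank-$r$ approximation and a remainder. By (11), the first part has Frobenius norm at most $Ck\ell$. The remainder has operator norm at most $Ck\ell/\sqrt r\le C\ell\sqrt{Mk}$. Hence
$$\|\mathcal F(u)V\|_F\le Ck\ell\|V\|_\circ+C\ell\sqrt{Mk}\,\|V\|_F .$$

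If $k<M$, then
$$\|\mathcal F(u)V\|_F\le\|\mathcal G(\mathbf 1_J)\|^{1/2}\sqrt k\max_{j\in J}\|\mathcal A_j^*V\|+k\|V\|_F\le C\sqrt{\ell Mk}\Big(\max_{j\notin S}\|\mathcal A_j^*V\|+\|V\|_F\Big).$$

Integrating these bounds with (10) proves (d). ∎

### A.3 Proof of Lemma 5.2(b) and (c)

Put $s=M/\ell^3$. We treat two cases together: $\mathcal P=I$ with $T=\emptyset$, and $\mathcal P=\mathcal P_T$ with $|T|\le s$. For $\alpha$ vanishing on $T$, write
$$\Phi(\alpha)=\mathcal P\mathcal F(\alpha)W=\sum_j\alpha_j\phi_j,\qquad\phi_j=\mathcal P(\mathcal A_jb_j-W).$$

*Diagonal terms.* If $\mathcal P=I$, then (8) gives $0.9M\le\|\phi_j\|_F^2\le1.1M$.

Now let $\mathcal P=\mathcal P_T$. By (T1) and a union bound, w.h.p. for all $T$, all $j\notin T$ and all $l$, the projection of $a_j^l$ onto $\operatorname{span}\{a_i^l:i\in T\}$ has squared norm at most $Cs\ell$. Therefore $\|\phi_j\|_F^2\le Cs\ell$.

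Let $m^2$ denote the upper bound on $\|\phi_j\|_F^2$ in the case at hand.

*Cross terms.* Let $u,v$ be sign vectors with disjoint supports in $T^c$, and suppose $1\le|u|\le|v|$. The matrix $\Phi(u)$ is independent of the features in the support of $v$, and $\langle\Phi(u),\Phi(v)\rangle=\langle\Phi(u),\mathcal F(v)W\rangle$.

Apply (9) to $v$ with $B=\widehat{\Phi(u)}\,\widehat W^\top$, which satisfies $\|B\|_F\le\omega\|\Phi(u)\|_F$. For given $|v|$ and $|T|$, there are at most $e^{C\ell(|v|+|T|)}$ triples $(T,u,v)$. So w.h.p. all triples satisfy
$$|\langle\Phi(u),\Phi(v)\rangle|\le C\omega\ell\,(|v|+|T|)\,\|\Phi(u)\|_F.\tag{12}$$

*Decoupling.* If $J$ is a uniformly random subset of $[N]$, then
$$\|\Phi(\alpha)\|_F^2=\sum_j\alpha_j^2\|\phi_j\|_F^2+4\,\mathbb E_J\langle\Phi(\alpha_J),\Phi(\alpha_{J^c})\rangle.\tag{13}$$
Let $f_k$ be the maximum of $\|\Phi(u)\|_F$ over sign vectors on $T^c$ with $|u|\le k$. By (12) and (13), $f_k^2\le km^2+C\omega\ell(k+|T|)f_k$. Hence
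$$f_k\le m\sqrt k+C\omega\ell(k+|T|).\tag{14}$$

For $\mathcal P=\mathcal P_T$, we have $m\sqrt{2\ell}\le C\sqrt{M/\ell}$. Integrating (14) with (10) proves (c).

For $\mathcal P=I$, inequality (12) gives $|\langle\Phi(u),\Phi(v)\rangle|\le C\omega\ell(|v|f_{|u|}+|u|f_{|v|})$, whichever support is larger. Integrate over the level sets of $\alpha_J$ and of $\alpha_{J^c}$. The last term of (13) is then at most, in absolute value,
$$C\omega\ell\|\alpha\|_1\big(\sqrt{M\ell}\,\|\alpha\|+\omega\ell\|\alpha\|_1\big)\le0.1M\|\alpha\|^2+C\ell^3\omega^2\|\alpha\|_1^2 .$$
Together with the bounds on the diagonal terms, this proves (b). ∎

## Appendix B. Characterization of the Reference

**Lemma B.1.** We have $1-C\epsilon\le\tau\le1+C\omega\sqrt\ell$ and $\mathsf V\prec\epsilon$. Moreover, w.h.p.,
$$M\|\gamma\|_\infty\prec\epsilon,\qquad\|\gamma\|_1=1+\tilde O(\epsilon),\qquad M\|\gamma\|^2\prec\epsilon,\qquad\mathcal R(\tilde X)=\mathsf B+\mathsf V+\tilde O(\epsilon^2).$$

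*Proof.* By (7), $\|b_1\|-1$ has sub-Gaussian norm at most $C\omega$. So $\mathbb E(\|b_1\|-1-C\omega\sqrt\ell)_+<M/N$ for large $C$, which gives the upper bound on $\tau$. For the lower bound, (3) gives
$$M/(N-K)\ge\mathbb E\|b_1\|-\tau\ge1-C\omega-\tau.$$

*Rows outside $S$.* The variables $n_j=\|\tilde x_j\|=(\|b_j\|-\tau)_+/M$ are i.i.d. By (3),
$$\mathbb E\sum_{j\notin S}n_j=1,\qquad M\,\mathbb E\sum_{j\notin S}n_j^2=\mathsf V .$$
Truncate them at $C\sqrt\ell\,\epsilon/M$, with $C$ large. By the sub-Gaussian tail, w.h.p. this changes none of them, and it changes each displayed expectation by at most $e^{-5\ell}\le\epsilon^2$. In particular $\mathsf V\prec\epsilon$. Bernstein's inequality for the truncated variables gives
$$\Big|\sum n_j-1\Big|\prec\sqrt{\epsilon/M}+\epsilon^2\le2\epsilon,\qquad\Big|M\sum n_j^2-\mathsf V\Big|\prec\sqrt{\epsilon^3/M}+\epsilon^2\le2\epsilon^2 .$$
Since $\gamma_j=n_j/\|b_j\|$, the three claims about $\gamma$ follow from (8).

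*Rows in $S$.* The variable $\langle b_j,\bar x_j\rangle$ has sub-Gaussian norm at most $C\omega$. So w.h.p. $b_j$ is within $\tilde O(\omega)$ of a unit vector $b'$ orthogonal to $x_j^\star$.

The vector $b_j-z_j$ is a Lipschitz function of $(b_j,\tau)$, uniformly in $x_j^\star$. At $(b',1)$ its squared norm is
$$\Big\|b'-\frac{Mx_j^\star+b'}{\sqrt{1+M^2\|x_j^\star\|^2}}\Big\|^2=2-\frac2{\sqrt{1+M^2\|x_j^\star\|^2}} .$$
By (4), the rows in $S$ therefore contribute $\mathsf B+\tilde O(\epsilon K/M)$ to $\mathcal R(\tilde X)$. ∎

### Proof of Lemma 5.3

Let $H=\tilde X-X^\star$, with rows $H_j=(b_j-z_j)/M$. Then
$$D=W-\mathcal AH=-\mathcal AH_S-(\mathcal G_\gamma-I)W .$$

*Step 1: the size of $D$.* We have $\mathcal G_\gamma-I=\mathcal F(\gamma)+(\|\gamma\|_1-1)I$. Lemmas 5.2(b) and B.1 give $\|(\mathcal G_\gamma-I)W\|_F\prec\sqrt\epsilon$.

All our operators act column by column, and they use the same matrix on every column in the shared case. They therefore increase $\|\cdot\|_\circ$ by at most a factor of their operator norm. By Lemma 5.2(a), $\|\mathcal G_\gamma\|\prec1$, and the restriction of $\mathcal A$ to $S$ has norm at most $C\sqrt M$. In particular $\|(\mathcal G_\gamma-I)W\|_\circ\prec\omega$.

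For $j\in S$ we have $\|H_j\|\le C/M$, so $\|\mathcal AH_S\|_F\le C\sqrt{K/M}$. Write $z_j=\theta_j(Mx_j^\star+b_j)$ with $\theta_j\in[0,1]$. Then
$$MH_j=(1-\theta_j)b_j-\theta_jM\|x_j^\star\|\,\bar x_j,\qquad\theta_jM\|x_j^\star\|\le\tau+\|b_j\|\le C.$$
The matrix with rows $(b_j)_{j\in S}$ has $\circ$-norm at most $C\sqrt M\omega$. Hence $M\|H_S\|_\circ\le C\sqrt M(\omega+\nu)$, and $\|\mathcal AH_S\|_\circ\le C(\omega+\nu)$.

This proves $\|D\|_F\prec\sqrt\epsilon$ and $\|D\|_\circ\prec\epsilon+\nu$.

*Step 2: leaving out one feature.* Put $D^{(j)}=D+\mathcal A_jH_j$. Since $\tau$ is deterministic, each $H_i$ depends only on feature $i$. So $D^{(j)}$ is independent of feature $j$. Using $b_j=z_j+MH_j$, we obtain
$$c_j=z_j+\mathcal A_j^*D^{(j)}+(MI-\mathcal A_j^*\mathcal A_j)H_j.\tag{15}$$

By (8), both the last term of (15) and $\|D^{(j)}-D\|_F$ are $\tilde O(\sqrt M\|H_j\|)$. For $j\in S$ this is $\tilde O(\sqrt\epsilon)$. For $j\notin S$ it is $\tilde O(\epsilon/\sqrt M)=\tilde O(\epsilon^{3/2})$.

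Applying (7) conditionally on $D^{(j)}$ gives $\|\mathcal A_j^*D^{(j)}\|\prec\sqrt\epsilon$. Hence $\|c_j-z_j\|\prec\sqrt\epsilon$ for all $j$.

For $j\notin S$ we have $z_j=(1-M\gamma_j)b_j$, and so $\|\mathcal A_j^*D\|=\|c_j-b_j\|\prec\sqrt\epsilon$. Lemma 5.2(d) now yields
$$\|(\mathcal G_\gamma-I)D\|_F\prec\|D\|_\circ+\sqrt M\|\gamma\|\sqrt\epsilon+\epsilon^{3/2}\prec\epsilon+\nu,$$
which completes (a).

*Step 3: row norms.* For $j\notin S$, apply the second bound of (7) conditionally on $D^{(j)}$, and then replace $D^{(j)}$ by $D$ using Step 2. This gives
$$\langle b_j,\mathcal A_j^*D^{(j)}\rangle=\langle W,D\rangle+\tilde O(\zeta),\qquad\|\mathcal A_j^*D^{(j)}\|^2=\|D\|_F^2+\tilde O(\zeta).$$
Also $M\gamma_j|\langle W,D\rangle|\prec\epsilon^{3/2}$. Taking squared norms in (15), we find
$$\|c_j\|^2=\min(\|b_j\|,\tau)^2+\mu+\tilde O(\zeta),\qquad\mu=2\langle W,D\rangle+\|D\|_F^2 .$$
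Here $\mu$ does not depend on $j$, and $\mu\prec\sqrt\epsilon$.

The minimum equals $\tau$ whenever $\gamma_j>0$, and such a $j$ exists because $\|\gamma\|_1>0$. Therefore $t^2=\tau^2+\mu+\tilde O(\zeta)$. Together with $|\|b_j\|-\tau|\prec\epsilon$, this proves (c) and the rest of (b). ∎

## Appendix C. Supporting Lemmas and the Proof of Theorem 5.6

We work on the events of Lemmas 5.2, 5.3 and B.1. On them, $t$ and $\|\Lambda\|_F$ equal $1+\tilde O(\sqrt\epsilon)$, and $\|c_j\|\le2$ for all $j$. Put $R=Y-\mathcal A\tilde X_S=\mathcal G_\gamma W+D$. Then
$$R=\Lambda+(\mathcal G_\gamma-I)W,\qquad\mathcal G_\gamma\Lambda=R+(\mathcal G_\gamma-I)D.\tag{16}$$

### C.1 Proof of Lemma 5.4

Let $\mathcal U=\mathcal G(\mathbf 1_{S^c})/(N-K)$. By (T2), w.h.p. $\|\mathcal U-I\|\le C\sqrt{M/N}$. Set $\eta=(\epsilon+\nu)/(2\sqrt\epsilon)\in(0,1]$, and define
$$\Theta=\mathcal U^{-1}\Big[(\mathcal G_\gamma-I)W+(I-\mathcal U)\Lambda-\frac{1-\eta}{\eta}(\mathcal G_\gamma-I)D\Big].$$
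Lemma 5.3(a) gives $\|\Theta\|_F\prec\sqrt\epsilon$. Let $X'_S=\tilde X_S$, and for $j\notin S$ let
$$x_j'=(1-\eta)\,\gamma_jc_j+\frac{\eta}{N-K}\big(c_j+\mathcal A_j^*\Theta\big).$$
By (16),
$$\mathcal AX'_{S^c}=(1-\eta)\mathcal G_\gamma\Lambda+\eta\,\mathcal U(\Lambda+\Theta)=R,$$
so $X'$ interpolates.

The triangle and Cauchy–Schwarz inequalities give
$$\|X'_{S^c}\|_{2,1}\le(1-\eta)t\|\gamma\|_1+\eta\|\mathcal U\|^{1/2}\|\Lambda+\Theta\|_F\le2,$$
$$d(X')\le C\sqrt M\|\gamma\|+C\sqrt{M/N}<1 .$$

Finally, convexity of $\mathcal E$ and Lemmas 5.1 and 5.3(c) give
$$\mathcal E(X')\le\sum_{j\notin S}\frac{\gamma_j}2\big(t^2-\|c_j\|^2\big)+\frac{\eta}{2(N-K)}\sum_{j\notin S}\big(\|\mathcal A_j^*\Theta\|^2+t^2-\|c_j\|^2\big)\prec\zeta+\eta\epsilon .$$
Since $\eta\epsilon=\zeta/2$, the lemma follows. ∎

### C.2 Proof of Lemma 5.5

Put $\xi=\epsilon+\nu+\sqrt{\mathcal E(X)}$. Let $X^\dagger$ agree with $\tilde X$ on $S$ and have rows $\gamma_jc_j$ elsewhere. Set $Q=X-X^\dagger$. By Lemmas 5.3 and B.1 and by (16),
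$$d(X^\dagger)\prec\epsilon,\qquad\|\mathcal AQ\|_F=\|(\mathcal G_\gamma-I)D\|_F\prec\xi .$$
It therefore suffices to prove $\sqrt M\|Q\|_F\prec\xi$.

*Step 1: directions.* For $j\notin S$, take the balanced gate $h_j=\|x_j\|/t$, and put $e_j=x_j-h_jc_j$. Then $\sum_jh_j\le4$. The equality case of Lemma 5.1 gives
$$\sum_{j\notin S}\frac{\|e_j\|^2}{h_j}\le2\,\mathcal E(X).\tag{17}$$
Terms with $h_j=0$ have $e_j=0$ and are omitted.

Let $T=S\cup\{j\notin S:h_j>\ell^4/M\}$. Then $|T|\le K+4M/\ell^4\le M/\ell^3$. Lemma 5.2(a) gives $\|\mathcal G(h_{T^c})\|\prec1$. By (17) and Cauchy–Schwarz,
$$M\sum_{j\notin T}\|e_j\|^2\prec\mathcal E(X),\qquad\Big\|\sum_{j\notin T}\mathcal A_je_j\Big\|_F^2\le2\|\mathcal G(h_{T^c})\|\,\mathcal E(X)\prec\mathcal E(X).\tag{18}$$

*Step 2: an equation for the gates.* Let $\beta_j=h_j-\gamma_j$ for $j\notin T$, and let $\beta_j=0$ on $T$. Then $\|\beta\|_1\le6$ and $M\|\beta\|_\infty\le\ell^4$. Write
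$$p=\sqrt M\|Q_T\|_F,\qquad q=\sqrt M\|\beta\| .$$
Outside $T$, row $j$ of $Q$ is $Q_j=\beta_jc_j+e_j$. Hence
$$\mathcal AQ=\mathcal AQ_T+\mathcal F(\beta)W+\mathcal F(\beta)D+\Big(\sum_j\beta_j\Big)\Lambda+\sum_{j\notin T}\mathcal A_je_j.\tag{19}$$
Lemmas 5.2(d) and 5.3 give $\|\mathcal F(\beta)D\|_F\prec\xi+\sqrt\epsilon\,q$.

To bound $\sum_j\beta_j$, pair $\mathcal AQ$ with $\Lambda$:
$$\sum_j\beta_j\|c_j\|^2=\langle\Lambda,\mathcal AQ\rangle-\sum_{j\in T}\langle c_j,Q_j\rangle-\Big\langle\Lambda,\sum_{j\notin T}\mathcal A_je_j\Big\rangle .$$
The right side is at most $2\sqrt{|T|/M}\,p+\tilde O(\xi)$ in absolute value. By Lemma 5.3(c), the left side equals $t^2\sum_j\beta_j+\tilde O(\epsilon)$. Thus $|\sum_j\beta_j|\le C\ell^{-3/2}p+\tilde O(\xi)$.

Substituting these bounds into (19) and using (1), we obtain
$$\|\mathcal AQ_T+\mathcal F(\beta)W\|_F\le C\ell^{-1/2}(p+q)+\tilde O(\xi).\tag{20}$$

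*Step 3: separating the two terms.* The projection $I-\mathcal P_T$ annihilates $\mathcal AQ_T$. So $\|(I-\mathcal P_T)\mathcal F(\beta)W\|_F$ is bounded by the right side of (20). By Lemma 5.2(c), $\|\mathcal P_T\mathcal F(\beta)W\|_F$ obeys a bound of the same form. Hence so does $\|\mathcal F(\beta)W\|_F$, and then so does $\|\mathcal AQ_T\|_F$.

The lower bounds in Lemma 5.2(a) and (b) now give
$$\tfrac12(p+q)\le C\ell^{-1/2}(p+q)+\tilde O(\xi).$$
Since $\ell$ is large, $p+q\prec\xi$. Finally, (18) yields $\sqrt M\|Q\|_F\le p+tq+\tilde O(\xi)\prec\xi$. ∎

### C.3 Proof of Theorem 5.6

The events used above hold together with probability at least $1-Ce^{-2\ell}\ge1-1/N$. Consider the convex set
$$\Omega=\{X:\mathcal AX=Y,\ \|X\|_{2,1}\le\|X'\|_{2,1}+\delta\}.$$
It contains $X'$ and every $\delta$-minimizer.

Let $X\in\Omega$ satisfy $d(X)\le1$. Since $X'_S=\tilde X_S$,
$$\|X_{S^c}\|_{2,1}\le2+\delta+\sqrt{K/M}\,d(X)\le3 .$$

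Both $X$ and $X'$ interpolate, so $\sum_j\langle c_j,x_j-x_j'\rangle=0$. Combining this identity with the definition of $\Omega$, and then using the subgradient property of $z_j/\tau$, we get
$$\begin{aligned}\mathcal E(X)-\mathcal E(X')&\le t\delta+\sum_{j\in S}\big(t\|\tilde x_j\|-t\|x_j\|+\langle c_j,x_j-\tilde x_j\rangle\big)\\&\le t\delta+\sum_{j\in S}\Big\langle c_j-\frac t\tau z_j,\ x_j-\tilde x_j\Big\rangle .\end{aligned}$$
By Lemma 5.3(b), the last sum is $\tilde O\big(\sqrt\epsilon\sqrt{K/M}\,d(X)\big)=\tilde O(\epsilon\,d(X))$. Lemmas 5.4 and 5.5 therefore give $d(X)^2\prec\zeta+\delta+\epsilon\,d(X)$. Since $\epsilon^2\le\zeta$,
$$d(X)^2\prec\zeta+\delta.\tag{21}$$

By (1), this forces $d(X)\le\frac12$. So no point of $\Omega$ has $d=1$. The set $\Omega$ is convex and contains $X'$, which has $d(X')<1$. Hence $d<1$ throughout $\Omega$, and (21) holds on all of $\Omega$.

The risk formula follows from $|\sqrt{\mathcal R(X)}-\sqrt{\mathcal R(\tilde X)}|\le d(X)$ and Lemma B.1. The final assertion follows because $\mathsf B$, $\mathsf V$, $\zeta$ and $\delta$ are all $\tilde O(\epsilon)$. ∎

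### C.4 Proof of Corollary 5.7

*The noise spectrum.* Normalize $W$, and let $\Sigma=\widehat W^\top\widehat W$, so that $\operatorname{tr}\Sigma=1$. With probability tending to one,
$$\omega^2=\|\Sigma\|\le C/\bar L,\qquad\|\Sigma\|_F^2=(1+o(1))/\bar L.\tag{22}$$

For independent designs, $\Sigma$ is diagonal. Since $M\gg\log L$, chi-square concentration makes all its diagonal entries $(1+o(1))/L$.

For a shared design, write $W=Z/\|Z\|_F$ with $Z$ a standard Gaussian matrix. With probability tending to one, $\|Z\|\le C(\sqrt M+\sqrt L)$ and $\|Z\|_F^2\sim ML$. Also $\mathbb E\operatorname{tr}(Z^\top Z)^2=ML(M+L+1)$. The Schatten $4$-norm is $1$-Lipschitz, so Gaussian concentration gives $\operatorname{tr}(Z^\top Z)^2\sim ML(M+L)$ in probability. This proves (22).

*The approximation error.* Condition on a $W$ that satisfies (22). Then $\epsilon\le C(K/M+\bar L^{-1/2})$, so (1) holds when $C_1$ is large. By (5) and (6),
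$$\zeta\le C\ell^{-C_1/2}\big(K/M+\bar L^{-1/2}\big)\le C\ell^{(1-C_1)/2}\big(K/M+\mathsf V^*\big).$$
For large $C_1$, Theorem 5.6 with $\delta=0$ gives
$$\sqrt{\mathcal R(\hat X)}=\sqrt{\mathsf B+\mathsf V}+o\big(\sqrt{K/M+\mathsf V^*}\big).$$
It remains to prove that $\mathsf V\sim\mathsf V^*$.

*Moderate deviations.* Let $G$ be a standard normal variable, with density $\varphi$. We use the following consequence of Saulis and Statulevičius (1991, Lemma 2.3). Suppose $U$ has mean zero and variance one, and its cumulant of order $k$ is at most $k!/\Delta^{k-2}$ in absolute value for every $k\ge3$. As $\Delta\to\infty$, we have $\mathbb P(U\ge x)\sim\mathbb P(G\ge x)$ uniformly on any range $0\le x\le o(\Delta^{1/3})$.

Put $s=\|\Sigma\|_F/\sqrt2$ and $U=(\|b_1\|^2-1)/(2s)$. Since $b_1\sim\mathcal N(0,\Sigma)$, the variable $U$ has mean zero and variance one. Its cumulant of order $k\ge3$ is
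$$\frac{2^{k-1}(k-1)!\operatorname{tr}\Sigma^k}{(2\operatorname{tr}\Sigma^2)^{k/2}}\le(k-1)!\Big(\frac{\sqrt2\,\|\Sigma\|}{\|\Sigma\|_F}\Big)^{k-2}.$$
We may therefore take $\Delta=c\sqrt{\bar L}$.

The event $\|b_1\|\ge1+sx$ is the event $U\ge x+sx^2/2$, and $s\ell^3\to0$. Hence
$$\mathbb P(\|b_1\|\ge1+sx)\sim\mathbb P(G\ge x)\qquad\text{uniformly for }0\le x\le\ell .$$
For $x>\ell$ the left side is at most $2e^{-cx^2}$, by (7) and $\omega\le Cs$. Integrating the tails gives, uniformly for $0\le\theta\le C\sqrt\ell$,
$$\mathbb E(\|b_1\|-1-s\theta)_+^i\sim s^i\,\mathbb E(G-\theta)_+^i,\qquad i=1,2.\tag{23}$$

*Solving for the threshold.* Write $\tau=1+s\theta$. Lemma B.1 gives $\theta\le C\sqrt\ell$. By (5), $M/N=o(s)$, so (3) and (23) force $\theta\to\infty$. In this limit,
$$\mathbb E(G-\theta)_+\sim\varphi(\theta)/\theta^2,\qquad\mathbb E(G-\theta)_+^2\sim2\varphi(\theta)/\theta^3 .$$
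Equation (3) then gives $\theta^2\sim2\log(Ns/M)$. Consequently
$$\mathsf V\sim\frac{2s}\theta\sim\frac{\|\Sigma\|_F}{\sqrt{\log(Ns/M)}}\sim\mathsf V^* .\qquad∎$$

### C.5 Proof of Corollary 5.8

The upper bound follows from Corollary 5.7 and $\mathsf B\le2K/M$.

For the lower bound we return to the unnormalized model. Fix $S$, and draw the entries of $X^\star$ on $S$ independently from $\mathcal N(0,\sigma^2)$.

With probability tending to one, every row in $S$ has squared norm at least $\sigma^2L/2$. The usual Gaussian norm bounds then give $\|\bar X\|_\circ^2\le C(1+K/L)$ for a shared design, and $\|\bar X\|_\circ^2\le CK\ell/L$ for independent designs. Using $\bar L\le M$ in the shared case, both quantities are at most $C\ell(K+M/\sqrt{\bar L})/\sqrt{\bar L}$. By (5), the prior probability of $\mathcal X$ tends to one.

Given the data, the columns of $X^\star$ on $S$ are independent Gaussian vectors. Column $l$ has covariance $\sigma^2\big((A_S^l)^\top A_S^l+I\big)^{-1}$, where $A_S^l$ consists of the columns of $A^l$ in $S$. By (T2), with probability tending to one, all these covariances dominate $(1-o(1))\sigma^2I/M$.

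Fix $\kappa>0$. By Anderson's inequality, the posterior probability of any Frobenius ball of squared radius $(1-\kappa)\sigma^2KL/M$ is at most
$$\mathbb P\big(\chi^2_{KL}\le(1-\kappa+o(1))KL\big),$$
which tends to zero. Also $\|W\|_F^2\sim\sigma^2ML$ in probability.

Under the prior, every estimator therefore has risk at least $(1-2\kappa)K/M$ with probability tending to one. Since the prior mass of $\mathcal X$ tends to one, the same holds along some deterministic sequence of signals in $\mathcal X$. Letting $\kappa$ tend to zero slowly completes the proof. ∎
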